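# The Exact Price of Generalizing Plans from Small Worlds in Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-based value function fitted on small worlds can be used to act in worlds of any size. Each of its terms, however, involves no more objects than a training world contains. We ask how much reward this restriction costs. We determine the worst-case answer exactly, for every link graph, every discount factor $\gamma$, and every bound $k$ on the number of objects in a term. The answer is given by a *discounted cut* $\kappa_k$, the least expected damage caused by failures spreading from a set of links whose removal leaves pieces of at most $k$ objects. The best greedy policy loses $\gamma\kappa_k$, the best approximation of the optimal value function has error $\kappa_k/2$, and the best feasible solution of the approximate linear program has error $\kappa_k$. All three bounds are attained by class-based functions computed from problems with at most $k$ objects. None can be improved by replanning in the large world with arbitrary terms of the same size. For bounded degree, we also construct a single domain that is hard for value approximation at every $k$.

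## 1 Introduction

An agent that has solved a few small instances of a task would like to reuse that work on a large one. Guestrin, Koller, Gearhart and Kanodia [8] proposed a way to do this in *relational MDPs*. They write the value function as a sum of local terms, share these terms among the objects of a class, and fit them by linear programming on sampled worlds. In a new world, the agent adds up the same terms and acts greedily.

Consider their network administration task, in which a broken machine endangers its neighbors. Suppose that we can afford to plan for twenty machines and must run ten thousand. The theorem of [8] says how many worlds to sample in order to approach the solution of the linear program over all worlds. It does not say how good that solution is, and so it does not say whether twenty machines are enough. More samples cannot settle the matter, since a term that involves twenty-one machines never occurs in a training world.

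We therefore ask for the price of using terms of at most $k$ objects. There are many ways to try to lower it. The terms can overlap, or join distant objects. They can follow extra links, such as the "buddy" links that [8] adds to encourage coordination. One can also abandon generalization, give every object its own parameters, and tune them directly for the return of the greedy policy in the large world.

We show that none of these improves the worst case, on any link graph. The best guarantee is obtained by cutting the world into pieces of at most $k$ objects, planning for each piece as though its surroundings were hostile, and acting greedily on the sum of the resulting values. The loss of this method is bounded by a quantity that depends only on the link graph and the discount factor. We prove a lower bound equal to this quantity, including the constant. The lower bound is the main result. It applies to the greedy policy of every value function with small terms, however far that function is from the true values.

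The domain in this lower bound is built for a given graph and a given $k$. We also ask whether a fixed domain becomes easy once $k$ is large enough. We show that a single domain resists value approximation for all $k$, on any bounded-degree family of graphs that cannot be broken into small pieces by removing few links.

## 2 Relational MDPs and Discounted Cuts

We use the multiagent model of [8]. A *domain* has finitely many classes. Each class has a finite set of states, a finite set of actions, named links, a transition model, and a reward in $[0,1]$ that depends on the object's own state and action. A *world* has a set $O$ of $n$ objects, each with a class, and a fixed set $E$ of links. A link $(o,u)$, with $u\ne o$, belongs to $o$ and lets its next state depend on the state and action of $u$. A link name may be unused, and its target may be of any class. (In the schema of [8], take one set-valued link for each target class.) All objects act at every step, rewards are added, and the discount factor is $\gamma\in(0,1)$. We write $V_{\max}=n/(1-\gamma)$.

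To distinguish weak interactions from strong ones, we give each link name, and hence each link $e$, a *strength* $p_e\in(0,1]$, in the manner of [12]. At each step, each link is independently *open* with probability $p_e$. The objects then move independently. The transition of an object may depend on its own state and action, on which of its links are open, and on the states and actions at the ends of those links. Setting all strengths to one recovers the original model.

The *link graph* $G$ consists of the objects, the links and their strengths. Connectivity and degree in $G$ ignore the direction of links. A *world on $G$* is a world, of any domain, with this link graph. Links that serve only to define terms of a value function are not part of $G$.

Let $T$ be the Bellman operator of a world, $V^*$ its optimal value function, and $V^\pi$ the value of a policy $\pi$. A function $V$ is *feasible* if $V\ge TV$. These are the constraints of the linear program (LP) in [8], and they imply $V\ge V^*$. The greedy policy $\pi_V$ maximizes $R(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]$, with ties broken by an arbitrary fixed ordering of the joint actions.

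For $k\ge1$, we call a function *$k$-ary* if it has the form
$$V(s)=\sum_{S\subseteq O,\ |S|\le k}V_S(s[S]).$$
The sets $S$ need not be connected, and the tables $V_S$ are arbitrary. We write $\mathcal F_k$ for the space of these functions. It contains every class-based value function whose terms all occur in training worlds of at most $k$ objects.

**Definition 2.1 (Discounted cut)** *Given $X\subseteq E$, let $Z_0=\emptyset$. Obtain $Z_{t+1}$ from $Z_t$ by adding every object that has, at step $t$, an open link that lies in $X$ or leads to an object of $Z_t$. The cost of $X$ is*
$$c(X)=\sum_{t\ge0}\gamma^t\,\mathbb E|Z_t|.$$
*We call $X$ a $k$-cut if every component of $G-X$ has at most $k$ objects. The discounted cut $\kappa_k(G)$ is the least cost of a $k$-cut.*

One can think of $Z_t$ as the set of objects that have failed by time $t$ when the links in $X$ are faulty. The cost is monotone in $X$. The minimum is therefore attained by the set of links between the pieces of some partition of $O$ into pieces of size at most $k$.

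**Example 2.2 (Ring)** *Let $n>k$ machines form a ring, each linked to its predecessor with strength $p$, and let $k$ divide $n$. The time $\tau$ that a failure needs to cross a link is geometric, with $\beta:=\mathbb E\gamma^\tau=p\gamma/(1-\gamma+p\gamma)$. The $j$-th machine after a cut link contributes $\beta^j/(1-\gamma)$. These contributions decrease with $j$, so arcs of length $k$ are optimal, and*
$$\kappa_k=V_{\max}\cdot\frac{p\gamma\,(1-\beta^k)}{k\,(1-\gamma)}.$$

**Example 2.3 (Shared resource)** *Let $n-1\ge k$ objects each have one link, of strength $p$, to a common resource. A $k$-cut must remove $n-k$ links, so $\kappa_k=(n-k)\beta/(1-\gamma)$.*

## 3 Planning in Small Pieces

Fix a partition of a world into pieces of at most $k$ objects. For a piece $S$, write $x$ for its state, $a$ for its joint action, and $R_S$ for the sum of its rewards. Its next state $x'$ depends on the rest of the world only through an *input* $y$, which lists the states and actions of the outside objects to which it is linked. Define $L_S$ and $U_S$ as the unique solutions of
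$$L_S(x)=\max_a\min_y\big\{R_S(x,a)+\gamma\,\mathbb E[L_S(x')\mid x,a,y]\big\},\tag{1}$$
$$U_S(x)=\max_a\max_y\big\{R_S(x,a)+\gamma\,\mathbb E[U_S(x')\mid x,a,y]\big\}.\tag{2}$$
Equation (1) describes a robust MDP [10]. Equation (2) is the discounted form of the influence-optimistic bound of Oliehoek, Spaan and Witwicki [13]. Put $L(s)=\sum_SL_S(s[S])$ and $U(s)=\sum_SU_S(s[S])$.

These functions are class-based. The *type* of a piece records its objects, their links, and the targets of those links, with all classes and link names, up to isomorphism. The type determines (1) and (2). We let the subclass of an object be the type of its piece together with its position in the piece, and we give it the value subfunction $L_S/|S|$ or $U_S/|S|$. If each object has a bounded number of links, the domain has finitely many types of size at most $k$. One finite set of tables then serves all worlds. Fig. 1 summarizes the method.

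```
1. Planning, once for the domain:
   For each type of piece with at most k objects, solve (1).

2. Assigning subclasses in a new world:
   (a) Partition the link graph into pieces of at most k objects.
   (b) Label each object by the type of its piece and its position.

3. Acting:
   Add up the stored tables to obtain L, and act greedily on L.
```
Figure 1: Generalizing from pieces of at most $k$ objects.

**Theorem 3.1** *In any world, let $X$ be the set of links between the pieces of a partition. Then $U$ is feasible, and*
$$L\le V^*\le U\le L+c(X),\qquad V^{\pi_L}\ge V^*-\gamma\,c(X).$$
*The policy in which each piece separately takes its maximizing action in (1) loses at most $c(X)$.*

**Proof:** See Appendix A. ∎

The theorem bounds the term that is left unevaluated in Theorem 5.1 of [8]. Choose an optimal partition for each world $\omega$, and let $\widehat V$ solve the LP over all worlds with the subclasses above. Since $U$ is feasible in every world,
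$$\|V^*-\widehat V\|_{1,P_\Omega}\le\mathbb E_\omega\,\kappa_k(G_\omega),\tag{3}$$
where the norm averages over the world and its initial state.

## 4 Bounding Every Value Function with Small Terms

The method of Sec. 3 uses disjoint terms and ignores all useful information about the surroundings of a piece. Nevertheless, its guarantees cannot be improved.

**Theorem 4.1** *For every link graph $G$, every $k\ge1$ and every $\gamma\in(0,1)$, there are a world on $G$ and a distribution $\alpha$ on its states such that every $V\in\mathcal F_k$ satisfies:*

*(a) $\|V^*-V^{\pi_V}\|_\infty\ge\gamma\,\kappa_k(G)$;*

*(b) $\|V^*-V\|_\infty\ge\kappa_k(G)/2$;*

*(c) if $V$ is feasible, then $\mathbb E_\alpha[V-V^*]\ge\kappa_k(G)$.*

**Proof:** See Appendix B. ∎

In the hard world, each object holds a key. The objects first bet on a property of the keys, and must then agree on evidence for their bet. Any $k+1$ connected objects hold enough keys to expose a wrong bet. After a wrong bet, the links on which agreement fails must therefore form a $k$-cut, and failures spread from these links as in Definition 2.1. A counting argument provides a property on which every greedy policy sometimes makes all objects bet wrongly.

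Applying Theorem 3.1 to $L$, $(L+U)/2$ and $U$, respectively, gives the matching upper bounds.

**Corollary 4.2** *With each maximum taken over the worlds on $G$,*
$$\max_\omega\ \min_{V\in\mathcal F_k}\|V^*-V^{\pi_V}\|_\infty=\gamma\,\kappa_k(G),$$
$$\max_\omega\ \min_{V\in\mathcal F_k}\|V^*-V\|_\infty=\tfrac12\,\kappa_k(G),$$
$$\max_\omega\ \min_{V\in\mathcal F_k,\ V\ge TV}\|V^*-V\|_\infty=\kappa_k(G).$$
*In every world, the class-based functions of Sec. 3, for an optimal partition, meet these bounds.*

The inner minima allow full knowledge of the large world and unlimited computation. Thus replanning with terms of the same size has no worst-case advantage over generalization.

The first equality also shows that the usual conversion from values to policies is wasteful here. That conversion multiplies the value error by $2\gamma/(1-\gamma)$ [17], and would give $\gamma\kappa_k/(1-\gamma)$. The true price is smaller by a factor of the horizon.

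For the ring of Example 2.2 with $\gamma=0.95$ and $k=20$, the price is about $9\%$ of $V_{\max}$ when $p=0.1$, and about $58\%$ when $p=1$. These fractions do not depend on the length of the ring. For the shared resource of Example 2.3, the fraction tends to $\gamma\beta$ as the world grows, whatever fixed $k$ is used.

## 5 Generalizing to a Family of Worlds

In practice, the domain is given first and $k$ is chosen afterwards. Theorem 4.1 does not cover this order of choices. We now give a lower bound that does, with state and action sets that depend on neither $k$ nor $n$. Throughout this section all strengths are one, and $\operatorname{cut}_k(G)$ is the least number of links in a $k$-cut.

**Theorem 5.1** *For all $\Delta\ge1$, $\eta>0$ and $\gamma\in(0,1)$ there is one deterministic domain with the following property. Let $G$ have degree at most $\Delta$, let $k\ge1$, and put*
$$\ell=\frac{\operatorname{cut}_{2k}(G)}{2\Delta}-\eta n.$$
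*Then the domain has a world on $G$ in which:*

*(a) every $V\in\mathcal F_k$ has $\|V^*-V\|_\infty\ge\gamma\ell/2$;*

*(b) the LP with uniform state relevance weights has the same unique solution over every linear space between $\mathcal F_1$ and $\mathcal F_k$, and the greedy policy of this solution loses at least $\gamma^2\ell/2$ from some state.*

**Proof:** See Appendix C. ∎

Part (b) says that, in these worlds, the LP makes no use at all of the larger terms that it is offered.

A family $\mathcal G$ of graphs is *hyperfinite* [7] if for every $\varepsilon>0$ there is a $k$ with $\operatorname{cut}_k(G)\le\varepsilon n$ for all $G\in\mathcal G$. Rings, grids of fixed dimension and planar graphs of bounded degree form hyperfinite families. Growing expanders do not.

**Corollary 5.2** *Fix $\gamma$. For a family $\mathcal G$ of link graphs of degree at most $\Delta$, the following are equivalent.*

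1. *$\mathcal G$ is hyperfinite.*
2. *For every $\varepsilon>0$ there is a $k$ such that every domain has a $k$-ary class-based value function, with subclasses assigned as in Fig. 1, whose greedy policy loses at most $\varepsilon n$ in all its worlds on $\mathcal G$.*
3. *For every domain and every $\varepsilon>0$ there is a $k$ such that, in each of its worlds on $\mathcal G$, some $k$-ary function is uniformly within $\varepsilon n$ of $V^*$.*

**Proof:** For $t\ge1$ we have $|X|/\Delta\le|Z_t|\le(\Delta+1)^t|X|$. Hence
$$\frac{\gamma\operatorname{cut}_k(G)}{\Delta(1-\gamma)}\le\kappa_k(G)\le\sum_{t\ge1}\gamma^t\min\{n,\ (\Delta+1)^t\operatorname{cut}_k(G)\}.$$
By dominated convergence, statement 1 holds exactly when $\sup_{G\in\mathcal G}\kappa_k(G)/n\to0$. Theorem 3.1 then shows that 1 implies 2 and 3, and Theorem 4.1(a) shows that 2 implies 1.

If 1 fails, there is an $\varepsilon_0>0$ such that, for every $k$, some $G\in\mathcal G$ has $\operatorname{cut}_{2k}(G)>\varepsilon_0n$. Theorem 5.1(a) with $\eta=\varepsilon_0/(4\Delta)$ shows that 3 fails. ∎

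## 6 Discussion and Conclusions

We have determined the worst-case cost of acting through value terms that fit in a small world. The cost is a function of the link graph, and plans reused from small pieces achieve it.

Earlier analyses of the approximate LP measure its error against the best function in the chosen space [5], or against the LP over all worlds [8]. They leave the size of that benchmark open. Allender et al. [1] show, under a complexity assumption, that factored dynamics need not admit compact approximate value functions. Their result does not quantify the error on a given graph.

The ingredients of our upper bound are known. Optimistic subproblems are due to Oliehoek et al. [13], and the "utopic" bound in the experiments of [8] applies the same idea to single machines. Qu, Wierman and Li [14] bound the discounted influence of distant agents under local policies. Lin et al. [12] extend this to randomly active links through discounted passage times, which is the mechanism in Definition 2.1.

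The closest tightness results that we know concern moving agents. DeWeese and Qu [6] give upper and lower bounds for policies with limited visibility. Wang, Cao and Tang [18] bound the loss from splitting agents into subteams, and show that the constants for that method are attained. Both use two-agent examples. Theorem 4.1 holds on every graph, against centralized greedy policies that see the whole state and use arbitrary overlapping terms. We know of no earlier lower bound of this kind.

Hyperfiniteness and related conditions also govern approximation schemes for constraint satisfaction [15] and efficient local coordination in games [9]. Our lower bounds use several established tools: counting sign patterns [4], the duality between matching marginals and low-degree approximation [3], and the rounding method of Kleinberg and Tardos [11]. Random linear systems that are solvable locally but not globally are familiar from integrality gaps [16]. The use of generic local linear maps to witness non-amenability appears, for groups, in the work of Bartholdi [2].

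Several limitations remain. The results concern the worst case, and overlapping terms may help greatly in a particular domain. We have not addressed the cost of finding an optimal partition or of computing the greedy action, although Theorem 3.1 applies to any partition and includes a policy that needs no coordination. The domain of Theorem 4.1 has one class per object and very large state sets. Theorem 5.1 removes this dependence on the world for value approximation and for the policy produced by the LP. Whether one fixed domain can defeat *every* greedy policy at every $k$, by a constant per object, remains open.

## A Proof of Theorem 3.1

For any global state and joint action, the actual input to each piece is one of the inputs $y$ in (1) and (2). Summing (2) over the pieces therefore gives $U\ge TU$. Let $\pi_0$ take a maximizing action of (1) in each piece, and let $T^\pi$ denote the Bellman operator of a policy $\pi$. Summing (1) gives $L\le T^{\pi_0}L\le TL$. Iterating these monotone contractions yields
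$$L\le V^{\pi_0}\le V^*\le U.$$

We next bound $U_S-L_S$. For $Z\subseteq S$, let $\Phi(Z)$ be the random set consisting of $Z$ and all objects of $S$ that have an open link into $Z$ or out of $S$. Let $D_S(Z)$ be the expected discounted sum of the sizes of $Z,\Phi(Z),\Phi(\Phi(Z)),\dots$, with fresh link openings at each step. Then
$$D_S(Z)=|Z|+\gamma\,\mathbb E\,D_S(\Phi(Z)),\qquad\sum_SD_S(\emptyset)=c(X).$$

Let $L_S^j$ and $U_S^j$ be the value iterates of (1) and (2), started from zero. We claim that
$$U_S^j(\tilde x)-L_S^j(x)\le D_S(Z)\quad\text{whenever $x$ and $\tilde x$ agree outside $Z$.}$$
This is clear for $j=0$. For the inductive step, let $(a,\tilde y)$ attain the maximum defining $U_S^{j+1}(\tilde x)$. Let $y$ attain the inner minimum in $L_S^{j+1}(x)$ for this same action $a$.

Couple the transitions from $(\tilde x,a,\tilde y)$ and $(x,a,y)$ by opening the same links. An object outside $\Phi(Z)$ has the same transition law in both systems, so we give it the same next state. The two next states then agree outside $\Phi(Z)$, and the immediate rewards differ by at most $|Z|$. Hence
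$$U_S^{j+1}(\tilde x)-L_S^{j+1}(x)\le|Z|+\gamma\,\mathbb E\,D_S(\Phi(Z))=D_S(Z).$$
Letting $j\to\infty$, taking $Z=\emptyset$ and summing over the pieces gives $U\le L+c(X)$. In particular, $\pi_0$ loses at most $c(X)$.

Finally, let $\pi=\pi_L$. Since $T^\pi L=TL\ge L$, the sequence $(T^\pi)^jL$ increases to $V^\pi$. Therefore
$$V^\pi\ge TL\ge T\big(V^*-c(X)\big)=V^*-\gamma\,c(X).\qquad∎$$

## B Proof of Theorem 4.1

Notation:

- $\mathcal K$ is the family of connected sets of exactly $k+1$ objects, and $M=|\mathcal K|$.
- $J=\{0,1,\dots,n\}$ is the set of bets, and $N=(n+1)^n$ is the number of bet vectors.
- $q\ge n$ is a large prime, and $\sigma\in\mathbb F_q^O$ is a vector of keys.
- $g_F:\mathbb F_q^F\to J$, for $F\in\mathcal K$, are tables to be chosen.

If $\mathcal K$ is empty, then $\kappa_k=0$ and there is nothing to prove. We assume that it is nonempty.

Call $\sigma$ *pure of type $b$* if $g_F(\sigma[F])=b$ for every $F\in\mathcal K$. A *selection rule* is specified by $k$-ary real functions $f_1,\dots,f_N$ of $\sigma$ and labels $\lambda_1,\dots,\lambda_N\in J$. It outputs $h(\sigma)=\lambda_i$, where $i$ is the least index that maximizes $f_i(\sigma)$.

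**Lemma B.1** *If $q$ is large enough, the tables can be chosen so that, for every selection rule $h$, some $\sigma$ is pure of type $h(\sigma)$.*

**Proof:** Identify the objects with distinct elements of $\mathbb F_q$. Let $\mathcal C$ consist of the evaluation vectors of the polynomials of degree at most $k$. Then $|\mathcal C|=q^{k+1}$, and distinct members of $\mathcal C$ have distinct restrictions to every $F\in\mathcal K$.

We first count the restrictions of selection rules to $\mathcal C$. The tuple $(f_1,\dots,f_N)$ depends linearly on $d\le N2^nq^k$ real parameters. The restriction of $h$ to $\mathcal C$ is determined by the labels and by the signs of the $m\le N^2q^{k+1}$ linear forms $f_i(\sigma)-f_j(\sigma)$, with $\sigma\in\mathcal C$.

The maximum number $r(m,d)$ of sign vectors in $\{-,0,+\}^m$ realized by $m$ linear forms on $\mathbb R^d$ satisfies
$$r(m,d)\le r(m-1,d)+2r(m-1,d-1).$$
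Indeed, a new nonzero form splits only cells that meet its kernel, and splits each into at most three. Induction gives $r(m,d)\le(2m+1)^d$. The number of restrictions is therefore at most
$$(n+1)^N(2m+1)^d\le\exp(Cq^k\log q),$$
where $C$ depends only on $n$ and $k$.

Now choose all table entries independently and uniformly from $J$, and fix one restriction $h$. Each $\sigma\in\mathcal C$ is pure of type $h(\sigma)$ with probability $(n+1)^{-M}$. These events are independent, since they involve disjoint table entries. The probability that none occurs is at most $\exp(-(n+1)^{-M}q^{k+1})$. For large $q$, the union bound over all restrictions is less than one. ∎

**The world.** Fix tables as in the lemma, and give each object its own class. The state of object $o$ consists of:

- a key $\sigma_o\in\mathbb F_q$, which never changes;
- a phase, which is *bet*, *claim* or *run*;
- a stored bet in $J$ and a stored claim in $\mathbb F_q^O$;
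- a status, which is *up* or *down*.

The reward is one when the object is up and zero otherwise. An action consists of a bet and a claim.

In phase *bet*, the object stores the bet from its action and moves to phase *claim*. Nothing else changes. In phase *claim*, it stores the claim from its action and moves to phase *run*. In phase *run*, its phase and stored values stay fixed. The *current claim* of an object is the claim in its action during phase *claim*, and its stored claim otherwise.

The current claim $z$ of $o$ is *valid* if $z$ is pure of the type given by the stored bet of $o$, and its $o$-th coordinate is $\sigma_o$. A link is *sound* if its two ends have the same current claim and this claim is valid for both. In phases *claim* and *run*, an object goes down if it has an open link that is unsound or leads to an object that is down. An object that is down stays down. Each transition uses only the information allowed in Sec. 2.

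Let $s_\sigma$ be the state with keys $\sigma$ in which all objects are up, are in phase *bet*, and store zeros. Let $s_{\sigma,\mathbf b}$ be its deterministic successor under the bet vector $\mathbf b\in J^O$.

**Lemma B.2** *Let $\sigma$ be pure of type $b$.*

*(i) If every coordinate of $\mathbf b$ is $b$, then $V^*(s_{\sigma,\mathbf b})=V^*(s_\sigma)=V_{\max}$.*

*(ii) If no coordinate of $\mathbf b$ is $b$, then $V^*(s_{\sigma,\mathbf b})\le V_{\max}-\kappa_k$.*

**Proof:** For (i), let all objects bet $b$ and claim $\sigma$. Every link is then sound, and no object goes down.

For (ii), consider any joint action at $s_{\sigma,\mathbf b}$. It fixes the set $X$ of unsound links for this step and all later ones. Suppose that $G-X$ has a component with more than $k$ objects. Then some $F\in\mathcal K$ is connected by sound links. All objects of $F$ make the same claim $z$, and it is valid for each of them, so $z[F]=\sigma[F]$. For any $o\in F$ we obtain
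$$b=g_F(\sigma[F])=g_F(z[F])=\mathbf b_o,$$
a contradiction. Thus $X$ is a $k$-cut. The set of objects that are down evolves exactly as $Z_t$ in Definition 2.1, so the return is $V_{\max}-c(X)\le V_{\max}-\kappa_k$. ∎

**Part (a).** Let $V\in\mathcal F_k$. For each bet vector $\mathbf b$, the function $f_{\mathbf b}(\sigma)=V(s_{\sigma,\mathbf b})$ is $k$-ary in $\sigma$. At $s_\sigma$, every joint action with bet vector $\mathbf b$ has greedy score $n+\gamma f_{\mathbf b}(\sigma)$.

Index the bet vectors by their first occurrence in the tie-breaking order. The greedy policy then chooses the first bet vector that maximizes $f_{\mathbf b}(\sigma)$. Label each bet vector with an element of $J$ that does not occur in it, which exists because $|J|=n+1$. This defines a selection rule $h$.

By Lemma B.1, some $\sigma$ is pure of type $h(\sigma)$. At $s_\sigma$, no object bets on this type. Lemma B.2 gives
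$$V^{\pi_V}(s_\sigma)\le n+\gamma(V_{\max}-\kappa_k)=V^*(s_\sigma)-\gamma\kappa_k.$$

**Parts (b) and (c).** Applying Lemma B.1 to constant rules shows that pure vectors of types $0$ and $1$ exist. Let $\psi(\sigma)$ list the indicators of all events $\sigma[S]=x$ with $|S|\le k$. Consider the convex hull of the values of $\psi$ on type $0$, and the corresponding hull for type $1$.

If these hulls were disjoint, there would be a $k$-ary $f$ and a constant $\theta$ with $f>\theta$ on type $0$ and $f<\theta$ on type $1$. The rule that outputs $1$ when $f>\theta$ and $0$ otherwise is a selection rule: take $f_2=f$ and all other $f_i=\theta$. It would contradict Lemma B.1.

The hulls therefore meet. Hence there are distributions $\mu_0$ and $\mu_1$, on the pure vectors of types $0$ and $1$, under which every $k$-ary function has the same mean. Put $e(\sigma)=(V-V^*)(s_{\sigma,\mathbf 0})$. By Lemma B.2,
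$$\mathbb E_{\mu_1}e-\mathbb E_{\mu_0}e\ge\kappa_k.$$
This proves (b). If $V$ is feasible, then $e\ge0$, so $\mathbb E_{\mu_1}e\ge\kappa_k$. This proves (c), with $\alpha$ the law of $s_{\sigma,\mathbf 0}$ under $\mu_1$. ∎

Mixing $\alpha$ with an arbitrarily small amount of the uniform distribution shows that (3) also cannot be improved when the initial distribution must have full support.

## C Proof of Theorem 5.1

We first place a linear system on $G$ that is solvable on all small sets but far from solvable as a whole. Write $E(S)$ for the set of links with both ends in $S$.

**Lemma C.1** *For all $\Delta\ge1$ and $\eta>0$ there are integers $b$ and $B$ with the following property. For every $G$ of degree at most $\Delta$ and every $K\ge1$, there are a set $E'\subseteq E$ and linear maps $A_e:\mathbb F_2^B\times\mathbb F_2^B\to\mathbb F_2^b$ such that the equations*
$$A_e(z_o,z_u)=t_e,\qquad e=(o,u)\in E',$$
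*satisfy:*

*(i) if $|S|\le K$, the equations of $E'\cap E(S)$ have a common solution for all right-hand sides;*

*(ii) for independent uniform $t_e$, the expected minimum number of violated equations is at least $\operatorname{cut}_K(G)/2-\eta n$.*

**Proof:** Consider the following dual pair of linear programs, in which $S$ ranges over the nonempty sets of at most $K$ objects:
$$\Lambda=\max_{x\ge0}\Big\{\sum_Sx_S|E(S)|:\ \sum_{S\ni o}x_S\le1\ \ \forall o\Big\}=\min_{y\ge0}\Big\{\sum_oy_o:\ \sum_{o\in S}y_o\ge|E(S)|\ \ \forall S\Big\}.$$
Take optimal $x$ and $y$. We have $y_o\le\Delta$, since lowering a larger coordinate to $\Delta$ preserves feasibility. By adding weight to singletons, we may assume that $\sum_{S\ni o}x_S=1$ for all $o$.

Draw sets independently with probabilities proportional to $x_S$, and assign each object to the first draw that contains it. This gives a partition into pieces of size at most $K$. For a link $e$, let $a_e$ be the total weight of the sets that contain both its ends. The link is cut with probability $1-a_e/(2-a_e)\le2(1-a_e)$. Summing over the links gives
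$$\operatorname{cut}_K(G)\le2(|E|-\Lambda).\tag{4}$$

Put $\delta=\eta/3$. Choose $b\ge(\Delta+1)/\delta$ so large that $\sum_{j\ge1}(\Delta^22^{-b\delta})^j\le\delta/\Delta$. Put $B=\lceil b(\Delta+\delta)\rceil$ and $d_o=\lceil b(y_o+\delta)\rceil$. For each link $e=(o,u)$, let $A_e$ be an independent, uniformly random linear map of the first $d_o$ coordinates of $z_o$ and the first $d_u$ coordinates of $z_u$.

Call a connected set $S$, with $|S|\le K$, *bad* if there are vectors $w_e\in\mathbb F_2^b$, for $e\in E(S)$, such that $\sum_ew_e^{\top}A_e$ is the zero form and every object of $S$ is incident to a link with $w_e\ne0$. For a fixed choice of the $w_e$ with this incidence property, the coefficients of the form on the $\sum_{o\in S}d_o$ coordinates in use are independent and uniform. Hence
$$\Pr[S\text{ is bad}]\le2^{\,b|E(S)|-\sum_{o\in S}d_o}\le2^{-b\delta|S|}.$$

An object lies in at most $\Delta^{2j}$ connected sets of size $j$, as one sees by walking around a spanning tree. It therefore lies in a bad set with probability at most $\delta/\Delta$. Fix maps for which at most $\delta n/\Delta$ objects lie in bad sets. Let $E'$ consist of the links incident to none of these objects. Then $|E'|\ge|E|-\delta n$.

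Suppose that the scalar equations of $E'\cap E(S)$ were linearly dependent for some $S$ with $|S|\le K$. Different components of the support of a dependency use disjoint variables. Each component would thus be a dependency itself, and its objects would form a bad set. This contradicts the definition of $E'$, and proves (i).

For (ii), let $Y$ be the largest number of equations that can be satisfied together. A fixed set $H\subseteq E'$ of equations is solvable with probability at most $2^{\sum_od_o-b|H|}$. Therefore
$$\mathbb E\,2^{bY}\le\sum_{H\subseteq E'}2^{b|H|}\Pr[H\text{ is solvable}]\le2^{|E|+\sum_od_o}.$$
By Jensen's inequality,
$$\mathbb EY\le\frac{|E|+\sum_od_o}{b}\le\Lambda+\delta n+\frac{(\Delta+1)n}{b}\le\Lambda+2\delta n.$$
The expected minimum number of violations is at least $|E|-\Lambda-3\delta n$. Together with (4), this proves (ii). ∎

**The domain.** Each object has an unchanging key, consisting of $\Delta$ slots in $\mathbb F_2^b$, and a phase. An action consists of a vector $z_o\in\mathbb F_2^B$ and a choice between *go* and *quit*. The vector is supplied in every phase.

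A class specifies, for each of its at most $\Delta$ links, either no equation or a linear map $A_e$ together with one slot at each end. The equation of such a link requires $A_e(z_o,z_u)$ to equal the sum of the two slots. We include all such classes. There are finitely many, and they depend only on $\Delta$ and $\eta$. The dynamics are as follows.

| Phase | Reward | Next phase |
|---|---|---|
| *offer*, choosing *go* | $0$ | *play* |
| *offer*, choosing *quit* | $\gamma^2/2$ | *idle* |
| *play* | $0$ | *won* if all equations on the object's own links hold, otherwise *idle* |
| *won* | $1$ | *idle* |
| *idle* | $0$ | *idle* |

Given $G$ and $k$, take the world described by Lemma C.1 with $K=2k$, using different slots for different links at each object. Let $\varphi(\sigma)$ be the minimum, over $z$, of the number of objects that own a violated equation when the keys are $\sigma$. Uniform keys give independent uniform right-hand sides, and each object owns at most $\Delta$ equations. Hence $\mathbb E\varphi\ge\ell$.

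Call $\sigma$ *solvable* if $\varphi(\sigma)=0$. The solvable key vectors form a linear subspace. Any assignment of keys to a set $S$ of at most $2k$ objects extends to a solvable vector. To see this, use Lemma C.1(i) to choose $z$ satisfying the equations inside $S$. Every other equation has a slot outside $S$, used by no other equation, which can be set to satisfy it.

The projection of the subspace onto the keys of $S$ is thus surjective, and so it carries the uniform distribution to the uniform distribution. Consequently:

$(*)$ *Every $2k$-ary function of the keys has the same mean over the solvable vectors as over all vectors.*

**Part (a).** When all objects are in phase *play*, $V^*=\gamma(n-\varphi(\sigma))$. Its means over the solvable keys and over all keys differ by at least $\gamma\ell$. By $(*)$, the two means of any $V\in\mathcal F_k$ are equal. Hence $\|V^*-V\|_\infty\ge\gamma\ell/2$.

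**Part (b).** Let $W\in\mathcal F_1$ assign to each object the value $\gamma^2$, $\gamma$, $1$ or $0$, according as its phase is *offer*, *play*, *won* or *idle*. The table shows that $W$ is feasible. When the keys are solvable, $V^*=W$ for every combination of phases, since the objects can always choose *go* and supply one fixed solution $z$.

Let $V\in\mathcal F_k$ be feasible, and fix the phases. On solvable keys, $V-W=V-V^*\ge0$. By $(*)$, the mean of $V-W$ over all keys is nonnegative. Averaging over the phases shows that $W$ is optimal.

If $V$ is also optimal, all these means are zero, so $V=W$ on solvable keys. The function $(V-W)^2$ is $2k$-ary, and $(*)$ shows that its mean over all keys is zero as well. Thus $V=W$ everywhere.

Finally, start with all objects in phase *offer*. The greedy policy of $W$ makes every object choose *go*, since $\gamma^2>\gamma^2/2$. Its return is at most $\gamma^2(n-\varphi(\sigma))$. Another policy fixes a $z$ that attains $\varphi(\sigma)$, and lets exactly the objects with a violated equation quit. Its return is
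$$\gamma^2(n-\varphi(\sigma))+\gamma^2\varphi(\sigma)/2.$$
The loss of $\pi_W$, averaged over uniform keys, is therefore at least $\gamma^2\ell/2$. ∎
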